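# A Short Proof of the Mutual Exclusivity of Selective and Exhaustive Elicitability

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set-valued functional is selectively elicitable if its elements are the minimisers of an expected score. It is exhaustively elicitable if the set itself is the unique minimiser of an expected score. Fissler, Frongillo, Hlavinová and Rudloff showed that no functional with the proper-subset property is elicitable in both senses. We derive their theorem from a single inequality, the definition of consistency at a mixture, applied once to each score. The proof needs no auxiliary result and no convex level sets property. It covers non-convex classes of distributions and functionals with empty values. An accompanying example shows that the corresponding statement for identifiability is false.

## 1. Introduction

Forecasters who are ranked by a score will report whatever the score rewards. Anyone who asks for a particular feature of a distribution therefore needs a score whose expectation is minimised by that feature. For quantiles, modes and prediction intervals, several answers may be correct at once. One can then request any one of them, a *selective* forecast, or the set of all of them, an *exhaustive* forecast.

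Fissler, Frongillo, Hlavinová, and Rudloff (2021) introduced this distinction. Their main result, Theorem 3.7, says that under a mild condition at most one of the two requests admits a strictly consistent score. (We use the numbering of their arXiv version of July 2020.) Their proof introduces a refinement of the convex level sets property, called selective CxLS\*. They show that selective elicitability implies it (Proposition 3.3), and that it obstructs exhaustive elicitability (Theorem 3.5).

In this note, we replace that property and both results about it by two substitutions into one inequality. The original proof is already short, and we owe to it the plan of following the functional along a segment of mixtures. The simplification comes from comparing correct forecasts only with one another, so that no minimisation problem has to be solved.

Section 2 fixes the definitions. Section 3 contains the proof and examples showing what each step is needed for. We close in Section 4 with the relation to earlier arguments.

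## 2. Selective and exhaustive elicitability

Let $\mathcal M$ be a class of probability distributions on an observation domain $\mathsf O$. Consider a functional
$$T\colon\mathcal M\to\mathsf A_{\rm exh}\subseteq 2^{\mathsf A_{\rm sel}}.$$
A selective forecast $x\in\mathsf A_{\rm sel}$ is *correct* for $F\in\mathcal M$ if $x\in T(F)$. An exhaustive forecast $x\in\mathsf A_{\rm exh}$ is *correct* for $F$ if $x=T(F)$.

Let $\mathsf A$ be either of the two action domains. A scoring function is a map $S\colon\mathsf A\times\mathsf O\to(-\infty,\infty]$. As in Fissler et al. (2021), we assume throughout that the expected scores
$$\bar S(x,F)=\int S(x,y)\,\mathrm dF(y),\qquad x\in\mathsf A,\ F\in\mathcal M,$$
exist and are finite, except in Remark 3.3. The two parts of their Definition 2.1 can now be stated together.

**Definition 2.1 (Consistency, elicitability).** The score $S$ is *strictly consistent* for $T$ if, for every $F\in\mathcal M$, every $x\in\mathsf A$ that is correct for $F$ and every $z\in\mathsf A$,
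$$\bar S(x,F)\le\bar S(z,F),$$
with equality only if $z$ is correct for $F$. The functional $T$ is *selectively* (*exhaustively*) *elicitable* if it has a strictly consistent score with $\mathsf A=\mathsf A_{\rm sel}$ ($\mathsf A=\mathsf A_{\rm exh}$).

For $F,G\in\mathcal M$ we write $F_\lambda=(1-\lambda)F+\lambda G$.

## 3. Structural results

### 3.1. Mutual exclusivity

The following are Definition 3.4 and Theorem 3.7 of Fissler et al. (2021).

**Definition 3.1.** The functional $T$ has the *proper-subset property* if some $F,G\in\mathcal M$ satisfy $\emptyset\ne T(G)\subsetneq T(F)$, with $F_\lambda\in\mathcal M$ for arbitrarily small $\lambda\in(0,1)$.

**Theorem 3.2 (Mutual exclusivity).** *No functional $T\colon\mathcal M\to\mathsf A_{\rm exh}\subseteq2^{\mathsf A_{\rm sel}}$ with the proper-subset property is both selectively and exhaustively elicitable.*

*Proof.* Let $T$ have a strictly consistent score of each type. Suppose that $\emptyset\ne T(G)\subseteq T(F)$ and that $F_\lambda\in\mathcal M$ for arbitrarily small $\lambda\in(0,1)$. Working only with $\lambda$ for which $F_\lambda\in\mathcal M$, we show that $T(F)\subseteq T(G)$.

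For either score $S$, if $x$ is correct for $F_\lambda$ and $z$ is any forecast, then Definition 2.1 reads
$$(1-\lambda)\big[\bar S(x,F)-\bar S(z,F)\big]+\lambda\big[\bar S(x,G)-\bar S(z,G)\big]\le0,\tag{3.1}$$
with equality only if $z$ is correct for $F_\lambda$.

Take the selective score, any $x\in T(F_\lambda)$ and any $z\in T(G)\subseteq T(F)$. Both brackets are non-negative, so both vanish. Equality in (3.1) gives $z\in T(F_\lambda)$, and the vanishing of the second bracket gives $x\in T(G)$. Hence $T(F_\lambda)$ is either $T(G)$ or empty.

One of these two sets, say $B$, equals $T(F_\lambda)$ for arbitrarily small $\lambda$. Take the exhaustive score, $x=B$ and $z=T(F)$. Letting $\lambda\downarrow0$ along these values in (3.1) gives $\bar S(B,F)\le\bar S(T(F),F)$. By strict consistency, $T(F)=B\subseteq T(G)$. $\square$

### 3.2. The steps of the proof and its assumptions

**Remark 3.3.** Little of the finiteness assumption is used. Allow expected scores in $(-\infty,\infty]$, and require only that $\bar S(x,H)<\infty$ whenever $x$ is correct for $H\in\mathcal M$. In (3.1), both terms involving $x$ are then finite, because $\bar S(x,F_\lambda)$ is. In the first substitution $z$ is correct for $F$ and $G$, and in the second it is correct for $F$. So the proof stands unchanged provided that the single exhaustive expected score $\bar S(T(F),G)$ is finite.

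This last condition cannot be removed. With infinite scores, the $0$- and $1$-quantiles are elicitable in both senses (Fissler et al., 2021, Section 4.4).

The proof obtains two inclusions between $T(F_\lambda)$ and $T(G)$, and then takes a limit. Parts (i)–(iii) of the next example show that none of these three steps can be dropped. Part (iv) explains the appearance of the empty set.

**Example 3.4.** Let $\mathsf O=\{0,1\}$, $F=\delta_0$, $G=\delta_1$ and $\mathcal M=\{F_\lambda\mid\lambda\in[0,1]\}$. Put $\mathsf A_{\rm sel}=[0,1]$ and $\mathsf A_{\rm exh}=T(\mathcal M)$. Each functional below satisfies $\emptyset\ne T(G)\subsetneq T(F)$.

If $\lambda\mapsto T(F_\lambda)$ is injective, then $T$ is exhaustively elicitable. Indeed, the score $S(T(F_p),y)=(p-y)^2$ has expectation $(p-\lambda)^2+\lambda(1-\lambda)$ under $F_\lambda$.

(i) Let $T(F_\lambda)=\{\lambda,1\}$. This functional is injective, and $T(G)\subseteq T(F_\lambda)$ for all $\lambda$. So this inclusion alone does not obstruct exhaustive elicitability.

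(ii) Let $T(F)=[0,1]$ and $T(F_\lambda)=(0,\lambda]$ for $\lambda>0$. This functional is injective, and $T(F_\lambda)\subseteq T(G)$ for all $\lambda>0$. So the reverse inclusion alone does not obstruct it either.

(iii) Let $T(F)=[0,1]$ and $T(F_\lambda)=\{0\}$ for $\lambda>0$. The selective score $S(x,y)=xy$ has expectation $x\lambda$ and is strictly consistent. Fix $\varepsilon\in(0,1)$ and remove from $\mathcal M$ the mixtures with $0<\lambda\le\varepsilon$. On the remaining class, the exhaustive score
$$S([0,1],y)=y,\qquad S(\{0\},y)=\varepsilon$$
is strictly consistent as well. Any proof of Theorem 3.2 must therefore use mixtures arbitrarily close to $F$.

(iv) On the full class $\mathcal M$, change the functional in (iii) to $T(F_\lambda)=\emptyset$ for $0<\lambda<1$. The score $xy$ remains strictly consistent, since Definition 2.1 imposes nothing at a distribution without a correct forecast. Thus the case $B=\emptyset$ has to be allowed for. If $T$ has non-empty values, one simply takes $B=T(G)$ in the proof.

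**Remark 3.5.** A functional is selectively (exhaustively) *identifiable* if there is a map $V\colon\mathsf A\times\mathsf O\to\mathbb R^k$, on the corresponding action domain, whose expectation vanishes exactly at the correct forecasts. Fissler et al. (2021, Remark 3.9) ask whether Theorem 3.2 also holds for identifiability. Example 3.4 (i) shows that it does not. Under $F_\lambda$, the functions
$$V_{\rm sel}(x,y)=(x-1)(x-y),\qquad V_{\rm exh}(\{p,1\},y)=p-y$$
have expectations $(x-1)(x-\lambda)$ and $p-\lambda$. Hence $T(F_\lambda)=\{\lambda,1\}$ is identifiable in both senses, although it has the proper-subset property.

## 4. Connections to earlier arguments in the literature

### 4.1. Convex level sets

The necessity of convex level sets for elicitability goes back to Osband (1985). For the selective setting, see Lambert and Shoham (2009) and Gneiting (2011). In the situation of Theorem 3.2, this classical property yields only the inclusion $T(G)\subseteq T(F_\lambda)$, which is insufficient by Example 3.4 (i).

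The selective CxLS\* property of Fissler et al. (2021) strengthens it to $T(F_\lambda)=T(F)\cap T(G)$ whenever the intersection is non-empty. It is restated in Brehmer and Gneiting (2021, Proposition 2.4), and we know of no earlier proof of Theorem 3.2 that avoids it. To establish it, Fissler et al. fix a common minimiser for $F$ and $G$. For every forecast in the action domain, they determine by cases the sign of its excess score under $F$, $G$ and $F_\lambda$. They then identify the minimisers under $F_\lambda$ with $T(F_\lambda)$.

Our first substitution gives the one instance of CxLS\* that is needed, with both inclusions coming from the same equality. It also avoids a small proviso. As Example 3.4 (iv) shows, identifying the minimisers with $T(F_\lambda)$ requires either that this set be non-empty or that strict consistency be defined by $T(H)=\arg\min_x\bar S(x,H)$. The proof in Section 3.1 requires neither.

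### 4.2. Behaviour of scores along mixtures

Our second substitution is the continuity argument of Fissler et al. (2021, Theorem 3.5) in direct form. Brehmer and Strokorb (2019, Theorem 3.3) give a closely related intermediate value argument on convex classes. Frongillo and Kash (2021) obtain closedness of level sets by convex analysis.

Inequality (3.1) itself is familiar from the study of order-sensitivity. It is the working step in the argument of Nau (1985, Proposition 3), as presented by Fissler and Ziegel (2019). The observation made here is that this inequality alone proves mutual exclusivity.

## References

Brehmer, J. R., & Gneiting, T. (2021). Scoring interval forecasts: Equal-tailed, shortest, and modal interval. *Bernoulli*, 27(3), 1993–2010. arXiv:2007.05709.

Brehmer, J. R., & Strokorb, K. (2019). Why scoring functions cannot assess tail properties. *Electronic Journal of Statistics*, 13(2), 4015–4034. arXiv:1905.04233.

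Fissler, T., Frongillo, R., Hlavinová, J., & Rudloff, B. (2021). Forecast evaluation of quantiles, prediction intervals, and other set-valued functionals. *Electronic Journal of Statistics*, 15(1), 1034–1084. arXiv:1910.07912.

Fissler, T., & Ziegel, J. F. (2019). Order-sensitivity and equivariance of scoring functions. *Electronic Journal of Statistics*, 13(1), 1166–1211. arXiv:1711.09628.

Frongillo, R. M., & Kash, I. A. (2021). General truthfulness characterizations via convex analysis. *Games and Economic Behavior*, 130, 636–662. arXiv:1211.3043.

Gneiting, T. (2011). Making and evaluating point forecasts. *Journal of the American Statistical Association*, 106, 746–762.

Lambert, N. S., & Shoham, Y. (2009). Eliciting truthful answers to multiple-choice questions. In *Proceedings of the 10th ACM Conference on Electronic Commerce* (pp. 109–118).

Nau, R. F. (1985). Should scoring rules be "effective"? *Management Science*, 31(5), 527–535.

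Osband, K. H. (1985). *Providing incentives for better cost forecasting*. PhD thesis, University of California, Berkeley.
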